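# Sharp Asymptotics of Minimization on Data for Gaussian and Diffusion Paths

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $X$ be a Gaussian random variable in an infinite-dimensional Hilbert space. Choose $k$ centers among $n$ independent copies of $X$ so as to minimize the empirical $L_1$-distortion. First, we find the exact asymptotic distortion as $k\to\infty$ and $n/k\to\infty$, with no condition on the decay of the eigenvalues. Second, we exhibit a phase transition. For Brownian motion, $k=n^{4(\sqrt3-1)/3}$ centers do as well as the whole sample, while asymptotic optimality requires $n$ to be superpolynomial in $k$. The distortion formula extends to diffusions. Finally, we obtain the exact rate of convergence for fixed $k$.

**Key words:** quantization, medoids, $L_1$-distance, Gaussian measure, diffusion.

**Mathematics Subject Classification:** 62H30, 60G15, 94A34.

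## 1. INTRODUCTION

A collection of curves is often summarized by a few of its own members, called medoids. Let $X$ have distribution $\mu$ in a separable Banach space $(\mathcal H,\|\cdot\|)$. The distortion of a codebook $\mathbf y\in\mathcal H^k$ and the optimal distortion are
$$D(\mu,\mathbf y)=\mathbb E\min_{i\le k}\|X-y_i\|,\qquad D_k^*(\mu)=\inf_{\mathbf y}D(\mu,\mathbf y).$$
Let $X_1,\dots,X_n$ be independent copies of $X$, with empirical measure $\mu_n$. Extending the work of Cadre [2] on $k=1$, Laloë [10] studied *minimization on data*:
$$\mathbf y^*_{k,n}\in\operatorname*{arg\,min}_{\mathbf z\in\{X_1,\dots,X_n\}^k}D(\mu_n,\mathbf z).$$
For fixed $k$, he proved consistency and bounded the rate, under assumptions designed for paths of diffusions. Other consistency theorems for medoids appear in Jiang and Arias-Castro [8] and Jaffe [7].

For such data, optimal centers are smoother than any observation. We therefore ask: *how large must $n$ be for the best $k$ observations to do as well as the best $k$ points of the space, and what is lost before then?*

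The two extreme cases are known for large classes of Gaussian measures. Unconstrained quantization, formally $n=\infty$, was treated by Luschgy and Pagès [12] and Dereich [3], and for diffusions by Dereich [4]. The case $n=k$ is quantization by a random codebook [3, 5, 6]. We know of no sharp result between these extremes.

We answer the question in Hilbert spaces. Write $M_{k,n}=\mathbb ED(\mu,\mathbf y^*_{k,n})$. For Brownian motion in $L_2[0,1]$, our results include the following.

- As $k\to\infty$, we have $M_{k,n}\sim D_k^*(\mu)$ if and only if $\log n/\log k\to\infty$.
- For $k=\lfloor n^s\rfloor$ with $0<s<1$, we have $M_{k,n}\sim M_{n,n}$ if and only if $s\ge\frac43(\sqrt3-1)=0.976\ldots$
- For fixed $k$, the excess distortion is asymptotic to an identified constant times $1/\log n$. The bound of [10] gives at best $1/\sqrt{\log n}$.

The method comes from source coding. For discrete-time sources, it is known that the words actually used in a mismatched random codebook have an atypical "favorite type" (Zamir and Rose [15], Kontoyiannis and Zamir [9]). The same mechanism underlies the second statement. We also use the union bound over subsamples, as in Ben-David [1], and the iteration of Weiszfeld [14].

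Section 2 gives the general formula. Section 3 treats polynomial sample sizes, and Section 4 treats fixed $k$. All theorems are proved in the Appendix.

## 2. MEDOIDS OF A GAUSSIAN SAMPLE

### 2.1. General Framework

Our basic assumption is the following.

**B1:** $\mathcal H$ is a Hilbert space with orthonormal basis $(e_j)_{j\ge1}$, and $X=\sum_j\sqrt{\lambda_j}\,\xi_je_j$. The $\xi_j$ are independent standard normal variables, $\lambda_1\ge\lambda_2\ge\dots>0$, and $\sum_j\lambda_j<\infty$.

For $c\in\mathbb R$ and $w>0$, set
$$I(c,w)=\tfrac12\log(1+c^2/w),\qquad H(c,w)=\tfrac12(c^2+w-1-\log w).$$
If $\xi,\zeta$ are independent standard normal variables, these are the mutual information of $(\xi,c\xi+\sqrt w\zeta)$ and its Kullback information with respect to $(\xi,\zeta)$. For $0<a\le b$, define
$$\Delta(a,b)^2=\inf\Big\{\sum_j\lambda_j\big((1-c_j)^2+w_j\big):\ \sum_jI(c_j,w_j)\le a,\ \sum_jH(c_j,w_j)\le b\Big\}.\tag{2.1}$$
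The first constraint accounts for the size of the codebook, and the second for the size of the sample.

As $b\to\infty$, $\Delta(a,b)$ decreases to Shannon's distortion-rate function $\Delta(a)$, given by
$$\Delta(a)^2=\sum_j\min(\lambda_j,\tau),\qquad a=\tfrac12\sum_j\log_+(\lambda_j/\tau),\qquad 0<\tau\le\lambda_1.$$
Since $(\Delta^2)'(a)=-2\tau$ and $\Delta(a)^2/\tau\to\infty$, we have
$$(\log\Delta)'(a)\to0\quad\text{as }a\to\infty.\tag{2.2}$$

Problem (2.1) can be solved explicitly. For $u>0$ and $t\in\,]0,1]$, let $c=c_t(u)$ be the positive root of
$$(u+t)c^2+(1-u+t/u)c-t=0,\tag{2.3}$$
and put
$$d_t(u)=u(1-c)^2+c,\qquad i_t(u)=I(c,c/u),\qquad h_t(u)=H(c,c/u).$$
We call $c_j=c_t(\beta\lambda_j)$, $w_j=c_j/(\beta\lambda_j)$ the *$(\beta,t)$-sequence*.

**Proposition 2.1.** *The infimum (2.1) is attained at a $(\beta,t)$-sequence with $\beta>0$ and $t\in\,]0,1]$. The second constraint is then an equality, and so is the first if $t<1$.*

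### 2.2. Asymptotic Distortion

**Theorem 2.1.** *Assume* **B1**, *and let $k\to\infty$ with $n=n(k)\ge k$.*

(i) *Every rule that selects at most $k$ of the $n$ observations has expected distortion at least $(1-o(1))\Delta(\log k,\log n)$.*

(ii) *If $n/k\to\infty$, or if $n=k$, then*
$$M_{k,n}\sim\Delta(\log k,\log n).$$

(iii) $D_k^*(\mu)\sim\Delta(\log k)$.

**Remarks:**

- Statement (iii) is our benchmark. Under conditions on the eigenvalues, it goes back to [3, 12].
- If $\sup_j\lambda_{j+1}/\lambda_j<1$, then $M_{k,n}\sim D_k^*(\mu)$ whenever (ii) applies. Indeed, $d_1(u)-\min(1,u)$ and $h_1(u)-\frac12\log_+u$ are $O(\min(u,1/u))$, so their sums over $u=\beta\lambda_j$ stay bounded. By (2.2), $\Delta(a,a)\sim\Delta(a)$.

## 3. POLYNOMIAL SAMPLE SIZES

### 3.1. A Phase Transition

Processes of finite smoothness behave differently. We introduce the assumption:

**B2:** $\lambda_j\sim Aj^{-1/\alpha}$ for some $A>0$ and $\alpha\in\,]0,1[$.

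Write $\langle g\rangle=\int_0^\infty g(s^{-1/\alpha})\,ds$, and set
$$C_\alpha=\frac{\pi}{\sin\pi\alpha},\qquad \Lambda=\alpha(1-\alpha^2)C_\alpha,\qquad \theta_c=\frac{1-\alpha^2}{2\cos(\pi\alpha/3)-1}>1.$$
For $1\le\theta\le\theta_c$, take $t=1$. For $\theta>\theta_c$, take any $t\in\,]0,1[$ such that $\langle h_t\rangle=\theta\langle i_t\rangle$; we will see that one exists. Define
$$\Psi_\alpha(\theta)^2=(1-\alpha)\langle d_t\rangle\Big(\frac{2\alpha\langle h_t\rangle}{\theta}\Big)^{1/\alpha-1}.$$

**Theorem 3.1.** *Assume* **B1** *and* **B2**. *If $k\to\infty$, $n/k\to\infty$ and $\log n/\log k\to\theta\in[1,\infty[$, then*
$$M_{k,n}/D_k^*(\mu)\to\Psi_\alpha(\theta).$$
*We have $\Psi_\alpha(\theta)>1$ for all $\theta$, and $\Psi_\alpha(\theta)\to1$ as $\theta\to\infty$. Moreover,*
$$\Psi_\alpha(\theta)^2\ge\Lambda^{1/\alpha}\theta^{1-1/\alpha},\tag{3.1}$$
*with equality if and only if $\theta\le\theta_c$. The right-hand side of (3.1) is the limit of $(M_{n,n}/D_k^*(\mu))^2$.*

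**Corollary 3.1.** *Assume* **B1** *and* **B2**, *and let $n\ge k\to\infty$. Then $M_{k,n}\sim D_k^*(\mu)$ if and only if $\log n/\log k\to\infty$.*

**Example:** For Brownian motion in $L_2[0,1]$, we have $\alpha=1/2$, $A=\pi^{-2}$ and $1/\theta_c=\frac43(\sqrt3-1)$. For $\theta\le\theta_c$,
$$\Psi_{1/2}(\theta)=\frac{3\pi}{8\sqrt\theta},\qquad M_{k,n}\sim\frac{3}{4\sqrt{2\log n}}.$$

### 3.2. Concentration of the Voronoi Cells

The critical exponent has a geometric meaning. For $p\in\,]0,1[$, let $N_n(p)$ be the least number of Voronoi cells of $X_1,\dots,X_n$ whose union has $\mu$-measure at least $p$.

**Theorem 3.2.** *Assume* **B1** *and* **B2**. *For every $p\in\,]0,1[$,*
$$\frac{\log N_n(p)}{\log n}\to\frac{2\cos(\pi\alpha/3)-1}{1-\alpha^2}\quad\text{in probability}.$$

Thus the nearest neighbor of a new curve almost always belongs to a polynomially small fraction of the sample. This gives an exact exponent, for functional data, to the "hubness" observed in high dimension [13].

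### 3.3. Diffusions

The Brownian function $\Psi_{1/2}$, and hence its transition, also governs the diffusions that motivate [10].

**B3:** $\mathcal H=L_2[0,1]$, and $X$ solves $dX(s)=g(X(s))\,ds+\sigma(X(s))\,dW(s)$ from a fixed point of $\mathbb R$, where $g\in C_b^1$, $\sigma\in C_b^2$ and $\inf\sigma>0$.

**Theorem 3.3.** *Assume* **B3**. *If $k\to\infty$, $n/k\to\infty$ and $\log n/\log k\to\theta\in[1,\infty[$, then*
$$M_{k,n}\sim\frac{\sqrt2\,\Psi_{1/2}(\theta)}{\pi\sqrt{\log k}}\ \mathbb E\int_0^1\sigma(X(s))\,ds.$$

## 4. RATE OF CONVERGENCE FOR FIXED $k$

Under **B2**, the centered ball of measure $1/n$ has radius asymptotic to $\varepsilon_n$, where
$$\varepsilon_n^2=A\alpha C_\alpha\Big(\frac{(1-\alpha)C_\alpha}{2\log n}\Big)^{1/\alpha-1}.$$
Set $J(\mathbf y)=\mathbb E[1/\min_i\|X-y_i\|]$, and let $J_k$ be the minimum of $J$ over the optimal codebooks of size $k$.

**Theorem 4.1.** *Assume* **B1** *and* **B2**, *and fix $k\ge1$. Then $0<J_k<\infty$ and, as $n\to\infty$,*
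$$M_{k,n}-D_k^*(\mu)\sim\tfrac12J_k\,\varepsilon_n^2.$$

**Remark:** By Anderson's inequality, the term $V(n)$ in Theorem 4.3 of [10] is at least of order $\varepsilon_n$. The true rate is the square of this.

**Example:** For Brownian motion, $\varepsilon_n^2=1/(8\log n)$ and $J_1=\sqrt{2/\pi}\int_0^\infty(\cosh s)^{-1/2}ds$. Hence
$$M_{1,n}-D_1^*(\mu)\sim\frac{\Gamma(1/4)^2}{32\pi\log n}.$$

## 5. CONCLUSION

For Gaussian curves, the distortion of minimization on data is determined by two information constraints. For finitely smooth Gaussian curves, any polynomial sample size leaves a constant-factor loss, which no other way of selecting observations can reduce.

Two cases remain open: non-Hilbertian norms, and the empirical minimizer when $n>k$ and $n/k$ stays bounded. Lemma A.4 below holds in every separable Banach space and may help with the first.

## APPENDIX: PROOFS

The letter $C$ denotes constants that do not depend on $k$ or $n$. We write $\mu f=\int f\,d\mu$.

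### A.1. Proof of Proposition 2.1

Put $v=c^2+w$. In the variables $(c,v)$, the objective is affine, and
$$I=-\tfrac12\log(1-c^2/v),\qquad H=I+\tfrac12(v-1-\log v)$$
are convex. The sublevel sets of $H$ are compact, so a minimizer exists by diagonal extraction and Fatou's lemma.

The constant sequence $(c,w)=(0,1)$ satisfies both constraints strictly, so Lagrange multipliers exist. They are not both zero, since $(1-c)^2+w$ has no minimum on $w>0$. After normalization, there are $\beta>0$ and $t\in[0,1]$ such that each $(c_j,w_j)$ minimizes
$$\mathcal L_{u,t}=\tfrac u2\big((1-c)^2+w\big)+(1-t)I+tH,\qquad u=\beta\lambda_j,$$
and
$$(1-t)\Big(a-\sum_jI(c_j,w_j)\Big)=t\Big(b-\sum_jH(c_j,w_j)\Big)=0.\tag{A.1}$$

With $p=t+(1-t)/v$, the critical point equations read $c=u/(u+p)$ and $w=1/(u+p)$. Setting $\kappa=u(1-c)=pc$, we get
$$t(1-v)=1-pv=c(1-\kappa),\qquad v-c=w(1-\kappa).\tag{A.2}$$
The first relation is (2.3). It excludes $t=0$, because $\kappa<1$ whenever $u<1$. □

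We record some consequences for $t>0$. The function $\mathcal L_{u,t}$ has compact sublevel sets, so its only critical point is its unique minimizer. If $\kappa>1$, then (A.2) would give both $v>1$ and $v<c<1$. Hence $\kappa\le1$ and $c\le v\le1$, with strict inequalities when $u<1$. It follows that $0\le p-1\le(1-v)/w\le u/t$. Since $d_t=\kappa+c(1-\kappa)$, we obtain
$$\begin{gathered}\max\big(\kappa,\ c,\ \tfrac34\min(1,u)\big)\le d_t(u)\le\min(1,2u),\\ i_t(u)\le\tfrac12\log(1+u),\qquad h_t(u)\le\tfrac12\log(1+2u/t).\end{gathered}\tag{A.3}$$

### A.2. Proof of Theorem 2.1

The proof uses four lemmas: a lower bound, a matching covering bound, a moment bound, and a transfer to the empirical minimizer.

Let $\gamma$ be a measure as in **B1**. Take $a=\log k$, $b=\log n$, $\Delta=\Delta(a,b)$, and the sequence given by Proposition 2.1. Put
$$m=\beta\Delta^2=\sum_jd_t(\beta\lambda_j).$$
We have $\Delta\le\Delta(a,a)\to0$. By (A.3), this forces $\beta\to\infty$, and then $m\to\infty$.

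Let $\eta_j=c_j\xi_j+\sqrt{w_j}\zeta_j$, with independent standard normal $\zeta_j$, and let $Y=\sum_j\sqrt{\lambda_j}\eta_je_j$. The law $P$ of $(X,Y)$ has Kullback information $b$ with respect to $\gamma\otimes\gamma$. By Kakutani's theorem, the two laws are equivalent. Let $F$ be the density of $P$, let $q$ be the density of $Y$ with respect to $\gamma$, and put $G(x,y)=F(x,y)/q(y)$. Then $\int G(x,y)\gamma(dx)=1$ for $\gamma$-almost every $y$.

Each coordinate contributes
$$\tfrac12\big(\eta^2-(\eta-c\xi)^2/w-\log w\big)\ \text{ to }\log F,\qquad \tfrac12\big(\eta^2-\eta^2/v-\log v\big)\ \text{ to }\log q.$$
Under $P$, its contribution to $\log F$ has mean $H$. Since $c^2\le1-w$, its variance is
$$\tfrac12\big(c^4+2c^2w+(1-w)^2\big)\le c^2w+(1-w)^2.\tag{A.4}$$
Its contribution to $\log G$ has the law of
$$I+\tfrac r2(\xi^2-\zeta^2),\qquad r^2=c^2/v,\tag{A.5}$$
and so has variance $r^2$.

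The critical point equations give $p\eta^2-(\eta-c\xi)^2/w=\kappa\xi^2-u(\xi-\eta)^2$. Therefore, almost everywhere,
$$t\log F+(1-t)\log G=tb+(1-t)a+\tfrac12\big(m-\beta\|x-y\|^2\big)+Q(x),\tag{A.6}$$
where $Q=\frac12\sum_j\kappa_j(\xi_j^2-1)$. The constant is identified by integrating against $P$ and using (A.1). By (A.3), $\int Q^2d\gamma\le m$.

**Lemma A.1.** *Let $X,X_1,\dots,X_n$ be independent, with a law $\nu$ such that $\nu\le K\gamma$ on a Borel set $U$. Let $\mathcal C$ consist of at most $k$ observations, chosen independently of $X$. For every $\delta>0$,*
$$\mathbb P\big[X\in U,\ \exists y\in\mathcal C\cap U:\|X-y\|\le(1-\delta)\Delta\big]\to0.$$

*Proof.* We have
$$\mathbb E\Big[\mathbf 1_U(X)\sum_{y\in\mathcal C\cap U}F(X,y)\Big]\le K^2n,\qquad \mathbb E\Big[\mathbf 1_U(X)\sum_{y\in\mathcal C\cap U}G(X,y)\Big]\le Kk.$$
Work on $\{X\in U\}$. By Markov's inequality, outside an event of vanishing probability, $F\le ne^{\sqrt m}$ and $G\le ke^{\sqrt m}$ at all these pairs, and $|Q(X)|\le m^{2/3}$. Then (A.6) gives $\beta\|X-y\|^2\ge m-o(m)$. □

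**Lemma A.2.** *For each $\delta\in\,]0,1[$, there is a centered Gaussian pair $(X,Y')$, where $X$ has law $\gamma$ and $Y'$ has a density $q'$ with respect to $\gamma$, such that:*

(i) *the covariance of $X-Y'$ is at most $12$ times that of $\gamma$, and $\mathbb P[\|X-Y'\|\le(1+2\sqrt\delta)\Delta]\to1$;*

(ii) *for any Borel sets $\mathcal A=\mathcal A_k$ with $\mathbb P[(X,Y')\in\mathcal A]\to1$,*
$$\int\mathbf 1_{\mathcal A}(X,y)\min(n,kq'(y))\,\gamma(dy)\to\infty\quad\text{in probability}.$$

*Proof.* In each coordinate, put $\epsilon=\delta w$ and replace $\eta$ by $\eta'=\sqrt{1-\epsilon}\,\eta+\sqrt\epsilon\,\zeta'$, with fresh standard normal noise. Primes denote the resulting objects. Thus
$$c'^2=(1-\epsilon)c^2,\qquad w'=w+\epsilon(1-w)\in[w,2w],\qquad v'\le1.$$
Since $\mathbb E(\eta'-\eta)^2\le2\delta w$, we have
$$\mathbb E(\xi-\eta')^2\le(1+\sqrt{2\delta})^2\,\mathbb E(\xi-\eta)^2\le12.$$
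So $\beta\|X-Y'\|^2$ has mean at most $(1+\sqrt{2\delta})^2m$. Its variance is $O(m)$ because $d_t\le1$. This proves (i).

Next, $c^2/w\ge(1+\delta)c'^2/w'$, which gives
$$I-I'\ge\tfrac12\log(1+\delta r'^2)\ge\tfrac\delta4r'^2.$$
By convexity of $w-\log w$,
$$H-H'\ge\frac\epsilon2\Big(c^2+\frac{(1-w')^2}{w'}\Big)\ge\frac\delta4\big(c'^2w'+(1-w')^2\big).$$
Put $V_G=\sum_jr_j'^2$ and $V_F=\sum_j(c_j'^2w_j'+(1-w_j')^2)$. Both tend to infinity, because $w_j'\to0$ and $c_j'\to1$ for each fixed $j$.

By (A.4), $\log(n/F'(X,Y'))$ has mean at least $\delta V_F/4$ and variance at most $V_F$. Hence it tends to infinity in probability. By (A.5), so does $\log(k/G'(X,Y'))$. This proves (ii), since the integral there equals $\mathbb E[\mathbf 1_{\mathcal A}\min(n/F',k/G')\mid X]$. □

**Lemma A.3.** *Under* **B1**, *$\mathbb E\min_{i\le\ell}\|X-X_i\|^4\le C\Delta(\log\ell)^4$ for all $\ell\ge1$.*

*Proof.* Let $\tau$ correspond to $a=\log\ell$. For $L=4,8,16,\dots$, put $N_L=\#\{j:\lambda_j>L^2\tau\}$. Let $L^*$ be the first level with $N_L<20$.

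Say that a level $L<L^*$ succeeds if some $X_i$, $i\le\ell$, is within $L\sqrt\tau$ of $X$ in each of the first $N_L$ coordinates. Let $R_L$ be the distance from $X$ to the first such observation, or $0$ if there is none. The remaining coordinates are independent of this choice, and $\sum_j\min(\lambda_j,L^2\tau)\le L^2\Delta(\log\ell)^2$. By equivalence of Gaussian moments,
$$\mathbb ER_L^8\le CL^8\Delta(\log\ell)^8.$$
Declare $L^*$ successful, with $R_{L^*}=\|X-X_1\|$. The same bound holds there, since $(L^*)^2\tau\ge\lambda_{20}$.

For $0<h\le1$, we have $\mathbb P[|\zeta-x|\le h]\ge he^{-x^2/2}/2$. Also $\prod_{j\le N_L}\sqrt{\lambda_j/\tau}\le\ell$. Given $X$, each observation therefore succeeds at level $L<L^*$ with probability at least
$$\ell^{-1}(L/2)^{N_L}\exp\Big(-\tfrac12\sum_{j\le N_L}\xi_j^2\Big).$$
Using $e^{-x}\le x^{-1/2}$ and $\mathbb Ee^{\xi^2/4}=\sqrt2$, we see that level $L$ fails with probability at most $(4/L)^{N_L/2}\le(4/L)^{10}$. Finally,
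$$\min_{i\le\ell}\|X-X_i\|^4\le R_4^4+\sum_{L<L^*}R_{2L}^4\mathbf 1_{[L\text{ fails}]},$$
and the Cauchy–Schwarz inequality completes the proof. □

**Lemma A.4.** *Let $\mu$ be a law on a separable Banach space, and let $S\ge0$ be a bounded Borel function. Let $k\to\infty$, $n/k\to\infty$ and $\Delta=\Delta_k>0$. Assume the following, for every $\delta>0$.*

(a) *$\mathbb E\min_{i\le\ell}\|X-X_i\|^2\le C(k/\ell)^{1/8}\Delta^2$ for $1\le\ell\le k$.*

(b) *For every selection $\mathcal C$ of at most $k$ observations, $\mathbb P[\operatorname{dist}(X,\mathcal C)\le(S(X)-\delta)\Delta]\to0$.*

(c) *There are functions $q=q_k\ge0$ with $\mu q\le1$ such that, for every $T$,*
$$\limsup\mathbb P\Big[\int_{\|X-y\|\le(S(X)+\delta)\Delta}\min(n,kq(y))\,\mu(dy)\le T\Big]\le\delta.$$

*Then $M_{k,n}\sim\Delta\,\mu S$, provided $\mu S>0$.*

*Proof.* Let $f$ be the distance to the codebook $\mathbf y^*_{k,n}$.

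*Step 1: the empirical distortion.* Mark each $X_i$ independently with probability $\min(1,kq(X_i)/(4n))$. With probability tending to one, at most $k/2$ observations are marked. Form $\mathcal C$ from the first $\lfloor k/2\rfloor$ observations, adding the marked ones on that event.

For $i>k/2$, the variable $\operatorname{dist}(X_i,\mathcal C)/\Delta$ is bounded in $L_2$ by (a). Given $X_i$, the probability that no other marked observation lies within $(S(X_i)+\delta)\Delta$ is at most $e^{-Z/8}$, where $Z$ is the integral in (c) evaluated at $X_i$. By the Cauchy–Schwarz inequality,
$$\mathbb E\operatorname{dist}(X_i,\mathcal C)\le(\mu S+\delta+C\sqrt\delta+o(1))\Delta.$$
Since $\mathbf y^*_{k,n}$ is empirically optimal and $\delta$ is arbitrary,
$$\mathbb E\mu_nf\le(\mu S+o(1))\Delta.\tag{A.7}$$

*Step 2: truncation.* There are at most $(en/k)^k$ index sets of size at most $k$. Given the observations in one such set, the others are independent. Hoeffding's inequality and a union bound give, for fixed $K$,
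$$\mathbb E\big|(\mu-\mu_n)(f\wedge K\Delta)\big|\le CK\Delta\sqrt{\tfrac kn\log\tfrac{en}k}=o(\Delta).\tag{A.8}$$
Take $K\ge1+\sup S$. By (b), $\mathbb E\mu(f\wedge K\Delta)\ge(\mu S-o(1))\Delta$, which is the required lower bound. Combining it with (A.7) and (A.8), we also get
$$\mathbb E\mu_n(f-K\Delta)_+=o(\Delta),\qquad \mathbb E\mu(f\wedge3K\Delta)\le(\mu S+o(1))\Delta.\tag{A.9}$$

*Step 3: the tail.* For $u\ge1$, put $\ell=\lceil k/u^4\rceil$. By (a), there is a deterministic $\ell$-point quantizer $\pi$ with $\mathbb P[\|X-\pi(X)\|>u\Delta]\le Cu^{-3/2}$. The expected total variation between $\mu$ and $\mu_n$ on its cells is at most $\sqrt{(\ell-1)/n}\le u^{-2}$. The set $\{f\circ\pi>2u\Delta\}$ is a union of cells, and $f$ is $1$-Lipschitz. Hence
$$\mathbb E\mu(f>3u\Delta)\le\mathbb E\mu_n(f>u\Delta)+Cu^{-3/2}.$$
Integration over $u\ge K$ gives
$$\mathbb E\mu(f-3K\Delta)_+\le3\,\mathbb E\mu_n(f-K\Delta)_++CK^{-1/2}\Delta.$$
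Apply (A.9), and let $K\to\infty$. □

*Proof of Theorem 2.1.* Statement (i) follows from Lemma A.1 with $U=\mathcal H$.

For $n/k\to\infty$, apply Lemma A.4 with $S=1$. Condition (a) follows from Lemma A.3, (2.2) and $\Delta(\log k)\le\Delta$. Conditions (b) and (c) follow from Lemmas A.1 and A.2.

For $n=k$, the codebook is the whole sample. Lemma A.2 gives $n\mu(B(X,(1+\delta)\Delta))\to\infty$ in probability for every $\delta>0$. With Lemma A.1, this yields
$$\min_{i\le n}\|X-X_i\|/\Delta\to1\quad\text{in probability},\tag{A.10}$$
and Lemma A.3 gives convergence in mean.

For (iii), repeat the union bound of Step 2 without truncation. Gaussian concentration for $1$-Lipschitz functions replaces Hoeffding's inequality, and the selected observations contribute at most $(2k/n)\,\mathbb E\max_i\|X_i\|$. We obtain
$$0\le M_{k,n}-\mathbb E\min_{\mathbf z\in\{X_1,\dots,X_n\}^k}D(\mu,\mathbf z)\le C\sqrt{k\log n/n}.\tag{A.11}$$
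As $\mu$ has full support, $M_{k,n}\to D_k^*(\mu)$ for fixed $k$. Now apply (ii) with $n(k)$ growing sufficiently fast. □

### A.3. Proof of Theorem 3.1 and Corollary 3.1

Put $N=(A\beta)^\alpha$. For continuous $g$ with $|g(u)|\le C\log(1+u)$, dominated convergence gives
$$N^{-1}\sum_jg(\beta\lambda_j)\to\langle g\rangle\quad\text{as }\beta\to\infty.\tag{A.12}$$
By (A.3), this applies to $d_t$, $i_t$ and $h_t$, and their integrals are continuous in $t\in\,]0,1]$. Applied to $\min(1,u)$ and $\frac12\log_+u$, it gives
$$\Delta(a)^2\sim\frac A{1-\alpha}(2\alpha a)^{1-1/\alpha}.$$

*The case $t=1$.* Here $c=u/(1+u)$, so
$$d_1=\frac u{1+u}+\frac u{(1+u)^2},\qquad 2i_1=\log\frac{1+u+u^2}{1+u},\qquad 2h_1=\log(1+u)-\frac u{(1+u)^2}.$$
We have $\langle\log(1+zu)\rangle=C_\alpha z^\alpha$ for $\operatorname{Re}z>0$. Evaluate this at $z=1$ and $z=e^{\pm i\pi/3}$, and apply $z\partial_z$ once and twice at $z=1$. This gives
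$$\langle d_1\rangle=C_\alpha\alpha(1+\alpha),\qquad 2\langle i_1\rangle=C_\alpha\big(2\cos\tfrac{\pi\alpha}3-1\big),\qquad 2\langle h_1\rangle=C_\alpha(1-\alpha^2).$$
Thus $\theta_c=\langle h_1\rangle/\langle i_1\rangle>1$, and (3.1) is an equality for $\theta\le\theta_c$.

*The limit $t\to0$.* By (A.2), $c(1-\kappa)\to0$. Since $\kappa\le1$, it follows that $c\to(1-1/u)_+$. Therefore $\langle d_t\rangle\to1/(1-\alpha)$ and $\langle i_t\rangle\to1/(2\alpha)$, while $\langle h_t\rangle\to\infty$ by Fatou's lemma. So the parameter $t$ in the definition of $\Psi_\alpha$ exists. It tends to $0$ as $\theta\to\infty$, and hence $\Psi_\alpha(\theta)\to1$.

*Convergence.* Let $b/a\to\theta$, and choose $\beta_\pm$ so that $(A\beta_\pm)^\alpha\langle h_t\rangle=(1\pm\delta)b$. By (A.12), the $(\beta_-,t)$-sequence is eventually feasible in (2.1). The $(\beta_+,t)$-sequence minimizes the Lagrangian, and eventually satisfies $\sum H\ge b$ and $(1-t)\sum I\ge(1-t)a$. Its objective is therefore a lower bound for (2.1). Letting $\delta\to0$, we find
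$$\Delta(a,b)^2\sim A\langle d_t\rangle\big(\langle h_t\rangle/b\big)^{1/\alpha-1}\sim\Psi_\alpha(\theta)^2\Delta(a)^2.\tag{A.13}$$
Theorem 2.1 now gives both limits in Theorem 3.1.

*Strict inequalities.* We have the identity
$$(1-c)^2+w=e^{-2I}+(v-c)^2/v.$$
Moreover, $\sum_j\lambda_je^{-2I_j}\ge\Delta(\sum_jI_j)^2$ for any $I_j\ge0$. Along the $(\beta,t)$-sequence, the remainder $\sum_j\lambda_j(v_j-c_j)^2/v_j$ has the order $N/\beta$ of the whole objective, because $v>c$ for $u<1$. Hence $\Psi_\alpha>1$.

Let $\theta>\theta_c$, so that $t<1$. Compare the $(\beta,t)$-sequence with the $(\beta',1)$-sequence, where the constant ratio $\beta'/\beta$ makes their sums of $H$ asymptotically equal. The second sequence uniquely minimizes each $\mathcal L_{\beta'\lambda_j,1}$, and it has $c+w=1$. The first has $c+w=(u+1)/(u+p)<1$ for $u<1$. By (A.12), the difference of their summed Lagrangians is asymptotic to a positive multiple of $N$. Their objectives thus differ at order $N/\beta$, and (3.1) is strict.

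The corollary follows from (A.13), Theorem 2.1 and the monotonicity of $\Delta(a,b)$ in $b$, by passing to subsequences. □

### A.4. Proof of Theorem 3.2

Use the objects of Section A.2 with $k=n$, and put $I_n=\sum_jI(c_j,w_j)$. Since some $v_j<1$, we have $I_n<\log n$, so $t=1$. By (A.12), $I_n\sim(\log n)/\theta_c$, and $m$ is of order $\log n$.

Fix $\delta\in\,]0,1[$ and let $\mathcal A=\{|\log G-I_n|>\delta m\}$. We have $\sum_jr_j^2\le\sum_jc_j\le m$. By (A.5), for $|s|\le1/2$,
$$\int e^{s(\log G-I_n)}dP=\prod_j(1-s^2r_j^2)^{-1/2}\le e^{s^2m}.$$
Therefore $P(\mathcal A)\le2e^{-\delta^2m/4}$.

Let $\hat X$ be the observation nearest to $X$. By (A.6) and (A.10), $F(X,\hat X)\ge ne^{-\delta^2m/8}$ with probability tending to one. A union bound then gives
$$\begin{aligned}\mathbb P[(X,\hat X)\in\mathcal A]&\le o(1)+n\,(\mu\otimes\mu)\big(\mathcal A\cap\{F\ge ne^{-\delta^2m/8}\}\big)\\&\le o(1)+e^{\delta^2m/8}P(\mathcal A)\to0.\end{aligned}$$

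Consequently, $q(\hat X)=F/G\ge ne^{-I_n-2\delta m}$ with probability tending to one. The expected number of observations with such a value of $q$ is at most $e^{I_n+2\delta m}$. Thus $N_n(p)\le e^{I_n+3\delta m}$ with probability tending to one.

Conversely, $\mu\{x:G(x,X_i)\ge e^{I_n-\delta m}\}\le e^{-I_n+\delta m}$ for every $i$, almost surely. Any union of at most $e^{I_n-2\delta m}$ cells therefore has measure at most
$$e^{-\delta m}+\mathbb P[(X,\hat X)\in\mathcal A\mid X_1,\dots,X_n],$$
which tends to zero in probability. □

### A.5. Proof of Theorem 3.3

Let $\gamma$ be Wiener measure, let $\Delta$ be its function $\Delta(\log k,\log n)$, and let $S(x)=\int_0^1\sigma(x(s))\,ds$. By (A.13), it suffices to check the conditions of Lemma A.4.

Solve $\Phi'=\sigma\circ\Phi$ with $\Phi(0)=X(0)$. The derivative $\Phi'$ is Lipschitz and lies between two positive constants. We have $X=\Phi(Z)$, where $dZ=\tilde g(Z)\,ds+dW$ and $\tilde g=(g/\sigma-\sigma'/2)\circ\Phi\in C_b^1$. By the formulas of Girsanov and Itô, the law $\nu$ of $Z$ satisfies
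$$\Big|\log\frac{d\nu}{d\gamma}(z)\Big|\le C(1+|z(1)|).\tag{A.14}$$

*Condition (a).* Let $\gamma_0$ be the Gaussian law proportional to $e^{-z(1)^2/4}\gamma(dz)$. Its covariance is at most that of $\gamma$. By (A.14), $d\nu/d\gamma_0\in L_2(\gamma_0)$, and $\nu\ge c_0\gamma_0$ for some $c_0>0$. Outside an event of exponentially small probability, $\ell$ draws from $\nu$ thus contain at least $c_0\ell/2$ independent draws from $\gamma_0$. Lemma A.3 and the Cauchy–Schwarz inequality give
$$\mathbb E\min_{i\le\ell}\|X-X_i\|^2\le C/\log(2\ell),$$
which implies (a).

*Localization.* Let $\omega$ be piecewise continuous and bounded between positive constants, and write $\|z\|_\omega=\|\omega z\|$. The eigenvalues of $\gamma$ for this norm are those of
$$-\lambda f''=\omega^2f,\qquad f(0)=f'(1)=0.$$
By Weyl's formula, they are asymptotic to $(\int\omega)^2/(\pi j)^2$. So, by (A.13), the corresponding function satisfies $\Delta_\omega\sim\Delta\int\omega$.

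Fix a small $\epsilon>0$. Finitely many balls of radius $\epsilon$ for the uniform norm cover all but $\epsilon$ of the mass of $\nu$. Consider one such ball $B$, with continuous center $z_0$, and put $\omega=\Phi'(z_0)$. For $z\in B$, we have $S(\Phi(z))=\int\omega+O(\epsilon)$. At each time when $|z-z'|\le\epsilon$,
$$|\Phi(z)-\Phi(z')|=(1+O(\epsilon))\,\omega\,|z-z'|.\tag{A.15}$$
The implied constants depend only on $\sigma$.

*Condition (c).* Apply Lemma A.2 to $\gamma$ with the norm $\|\cdot\|_\omega$. By the covariance bound and Kolmogorov's criterion, the difference of the two coupled paths is tight in $C[0,1]$. It tends to zero in $L_2$, hence also uniformly, in probability. We may therefore take
$$\mathcal A=\{(z,z'):\|z-z'\|_\omega\le(1+\epsilon)\Delta_\omega,\ \|z-z'\|_\infty\le\epsilon\}.$$
Restrict $q'$ to the ball of radius $2\epsilon$ about $z_0$, where $\nu$ and $\gamma$ are comparable by (A.14). Sum these functions over the finite cover, and divide by a constant so that the $\nu$-integral is at most one. Transported by $\Phi$, this function satisfies (c) for small $\epsilon$, by (A.15).

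*Condition (b).* We must control the times at which (A.15) does not apply. Split $[0,1]$ into $L=\lceil\log n\rceil$ equal intervals $T_l$, and let $\Omega(z)=\sum_l\operatorname{osc}(z,T_l)^2$. Under $\gamma$, $L\Omega$ is a sum of $L$ independent copies of a variable with an exponential moment. Hence $\gamma(\Omega>C_1)\le n^{-4}$ for some $C_1$, and $\nu(\Omega>C_1)\le Cn^{-2}$ by (A.14). We may thus assume $\Omega\le C_1$ for all $n+1$ paths.

Suppose that two of them satisfy $z\in B$ and $\|\Phi(z)-\Phi(z')\|\le\Delta\sup\sigma$. Since $L\Delta^2=O(1)$,
$$\sum_l\sup_{T_l}|z-z'|^2\le2L\|z-z'\|^2+2\Omega(z-z')\le C_2.$$
So $z$ and $z'$ lie in a fixed uniformly bounded set $U$. Moreover, $|z-z'|$ exceeds $\epsilon$ on at most $C_2/\epsilon^2$ of the intervals $T_l$.

Fix a partition of $[0,1]$ into $\lceil2C_2/\epsilon^3\rceil$ equal intervals. For large $n$, the exceptional times lie in a union $E$ of these intervals, of total length at most $\epsilon$. Let $\omega_E$ equal $\inf\sigma$ on $E$ and $\omega$ elsewhere. Then
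$$\|\Phi(z)-\Phi(z')\|\ge(1-O(\epsilon))\|z-z'\|_{\omega_E},\qquad \int\omega_E=S(\Phi(z))+O(\epsilon).$$
The pairs $(B,E)$ form a finite set that does not depend on $n$. Apply Lemma A.1 to each of them, using (A.14) on $U$. Letting $\epsilon\to0$ proves (b). □

### A.6. Proof of Theorem 4.1

By (A.11), it suffices to study the minimum of $D(\mu,\cdot)$ over codebooks taken from the sample. Write $|h|_\mu^2=\sum_j\langle h,e_j\rangle^2/\lambda_j$. We use two classical facts (see [11]).

- The shift inequality: $\mu(B(h,\varepsilon))\ge e^{-|h|_\mu^2/2}\mu(B(0,\varepsilon))$.
- De Bruijn's theorem: if $-\log\mathbb Ee^{-\beta\|X\|^2/2}\sim K\beta^\alpha$ as $\beta\to\infty$, then $-\log\mu(B(0,\varepsilon))\sim\sup_\beta(K\beta^\alpha-\beta\varepsilon^2/2)$ as $\varepsilon\to0$.

Here $K=C_\alpha A^\alpha/2$ by (A.12), and the supremum equals $(\varepsilon_n/\varepsilon)^{2\alpha/(1-\alpha)}\log n$.

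For a codebook $\mathbf z$ with Voronoi cells $S_i$ of positive measure, set
$$W_i=\frac{\mathbf 1_{S_i}(X)}{\|X-z_i\|},\qquad z_i'=\frac{\mathbb E[W_iX]}{\mathbb EW_i}.$$
The first three coordinates of $X$ have a bounded density, so $\sup_z\mathbb E\|X-z\|^{-2}<\infty$. Thus $J(\mathbf z)=\sum_i\mathbb EW_i$ is finite and continuous. By Bessel's inequality, $|z_i'|_\mu\le C/\mathbb EW_i$.

On $S_i$, integrate the inequality $\|x-y_i\|\le(\|x-y_i\|^2+\|x-z_i\|^2)/(2\|x-z_i\|)$. For every $\mathbf y$, this gives
$$D(\mu,\mathbf y)\le D(\mu,\mathbf z)+\tfrac12\sum_i\mathbb EW_i\,\big(\|y_i-z_i'\|^2-\|z_i-z_i'\|^2\big).\tag{A.16}$$
Taking $\mathbf y=\mathbf z'$, we get
$$D(\mu,\mathbf z)-D_k^*(\mu)\ge\tfrac12\sum_i\mathbb EW_i\,\|z_i-z_i'\|^2.\tag{A.17}$$

*Nearly optimal codebooks.* Along a minimizing sequence, the masses $\mu(S_i)$ stay away from zero. Otherwise, merge a vanishing cell into a cell of mass at least $1/k$, whose center is bounded. This would give $D^*_{k-1}(\mu)=D_k^*(\mu)$. That is impossible: an optimal codebook of size $k-1$ exists [10, Theorem 2.1], and adding any new point strictly improves it.

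Since $\mu(S_i)^2\le D(\mu,\mathbf z)\,\mathbb EW_i$, the numbers $\mathbb EW_i$ also stay away from zero. So there is $R$ such that $|z_i'|_\mu\le R$ for all nearly optimal $\mathbf z$. The set $\{|h|_\mu\le R\}$ is compact in $\mathcal H$, so minimizing sequences are relatively compact by (A.17). Hence $J_k$ is attained, and for each $\delta>0$ there is $\delta'>0$ such that
$$D(\mu,\mathbf z)\le D_k^*(\mu)+\delta'\quad\Longrightarrow\quad J(\mathbf z)\ge J_k-\delta\ \text{ and }\ \max_i|z_i'|_\mu\le R.\tag{A.18}$$

*Upper bound.* Take an optimal $\mathbf z$ with $J(\mathbf z)=J_k$. By (A.17), $\mathbf z'=\mathbf z$. By the two facts above, for large $n$ each ball $B(z_i,(1+\delta)\varepsilon_n)$ has measure at least $n^{-1+s}$ for some $s>0$. It therefore misses the sample with probability at most $e^{-n^s}$.

Let $y_i$ be the observation nearest to $z_i$. Then $\mathbb E\|y_i-z_i\|^2\le(1+o(1))\varepsilon_n^2$, and (A.16) gives the upper bound.

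*Lower bound.* Let $\Pi$ be the projection on the coordinates $j>\ell$, where $\ell=\lfloor(\log n)^{1-\alpha/2}\rfloor$. Note that $\lambda_\ell=o(\varepsilon_n^2)$. By Markov's inequality,
$$\mathbb P[\|\Pi X\|\le\varepsilon]\le e^{\beta\varepsilon^2/2}\prod_{j>\ell}(1+\beta\lambda_j)^{-1/2}.$$
Take $\varepsilon=(1-\delta)\varepsilon_n$, and let $\beta$ attain the supremum in de Bruijn's formula. It is of order $(\log n)^{1/\alpha}$, so the $\ell$ missing factors change the logarithm of the bound by $o(\log n)$. The probability is therefore $o(1/n)$.

With probability tending to one, all observations thus satisfy $\|\Pi X_i\|>(1-\delta)\varepsilon_n$. On the other hand, $|h|_\mu\le R$ implies $\|\Pi h\|\le R\sqrt{\lambda_\ell}=o(\varepsilon_n)$. On this event, for large $n$, (A.17) and (A.18) show that every codebook taken from the sample has excess distortion at least
$$\min\Big(\delta',\ \tfrac12(J_k-\delta)(1-2\delta)^2\varepsilon_n^2\Big).$$
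Let $n\to\infty$, and then $\delta\to0$. □
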